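\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\algname}[1]{{\sf\small #1}}

\title{Stein Variational Gradient Descent with Adaptive Step-Sizes:\\ Collapse and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

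\begin{document}
\maketitle

\begin{abstract}
Stein Variational Gradient Descent (\algname{SVGD}) was introduced with \algname{AdaGrad} step-sizes, so that every coordinate of every particle moves at its own speed. Its standard convergence guarantees assume one step-size shared by all particles. We show that these guarantees do not extend to \algname{AdaGrad}. For the Gaussian kernel on $\R^3$, there are a strongly log-concave target and a bounded initial density such that, for every sufficiently small learning rate, the particles collapse onto four points. This happens for arbitrarily many particles and in the population limit. \algname{RMSProp} fails in a similar way. We then show that the cause is adaptation across coordinates. With one scalar \algname{AdaGrad} step-size per particle and an inverse-polynomially small perturbation, $N$ particles reach Stein Fisher information $\operatorname{polylog}(N)/N$ within $N$ iterations, in any fixed dimension. Both results start from an idea of Sun and Richt\'arik: a particle-dependent speed can be cancelled by its reciprocal in a functional of the importance weights.
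\end{abstract}

\section{Introduction}

Bayesian computation often comes down to approximating a distribution
$$\pi(x)\propto e^{-V(x)},\qquad V:\R^d\to\R,$$
by finitely many points. Stein Variational Gradient Descent (\algname{SVGD}) \citep{liu2016} does so by moving $N$ particles along a vector field $g_n$ that they generate together:
\begin{equation}\label{eq:plain}
x_{i,n+1}=x_{i,n}+\gamma\, g_n(x_{i,n}),\qquad i=1,\ldots,N.
\end{equation}
Much is known about this iteration. For instance, in the population limit, for a strongly log-concave and log-smooth target and small $\gamma$, the laws $\rho_n$ of the iterates satisfy
\begin{equation}\label{eq:classical}
\textstyle\min\limits_{n<T}I_{Stein}(\rho_n\mid\pi)=O\left(\frac{D_{\rm KL}(\rho_0\mid\pi)}{\gamma T}\right),
\end{equation}
where $I_{Stein}$ is the Stein Fisher information \citep{liu2017,korba2020,salim2022}.

However, \eqref{eq:plain} is not how the method is usually run. Liu and Wang \citep{liu2016} chose their step-sizes by \algname{AdaGrad} \citep{duchi2011}, and their released code uses its exponentially weighted version, \algname{RMSProp} \citep{tieleman2012}. Both replace $\gamma$ by a diagonal matrix that depends on the past of the individual particle. The practical gain can be large; see for example \citep[Section 5.1]{liu2024}.

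In optimization, a positive diagonal matrix maps a negative gradient to a descent direction. In \algname{SVGD}, descent comes from a positive definite quadratic form that couples all particles, and individual step-sizes multiply only one side of this form. This leaves a basic question which, to our knowledge, has been open since the method was proposed:
\begin{center}\emph{Does \algname{SVGD} with \algname{AdaGrad} step-sizes converge to its target?}\end{center}

\subsection{Summary of contributions}

Our starting point is the work of Sun and Richt\'arik \citep{sun2022}. They multiply the \algname{SVGD} field by a power $(\pi/\rho)^\beta$ of the importance weight. They then use a R\'enyi divergence whose gradient contains the reciprocal factor, so that the speed cancels and $I_{Stein}$ reappears. We apply this cancellation to speeds chosen by an optimizer. It remains possible for one scalar per particle, and its failure for diagonal matrices shows where to look for a counterexample.

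\begin{itemize}
\item {\bf A negative answer.} For the Gaussian kernel, one strongly log-concave target and one bounded initial density, \algname{SVGD} with \algname{AdaGrad} collapses onto four points for all small learning rates (Theorem~\ref{thm:main}). Adding particles or iterations does not help.
\item {\bf Exponential averaging.} With \algname{RMSProp}, the error can stay above a constant that depends on neither the learning rate nor $N$ (Theorem~\ref{thm:rms}).
\item {\bf A descent lemma.} We prove a descent lemma for finitely many particles with arbitrary scalar step-sizes (Proposition~\ref{prop:descent}).
\item {\bf A convergent algorithm.} With one \algname{AdaGrad} step-size per particle and a very small random perturbation, the average Stein Fisher information over $T\le N$ iterations is at most $\operatorname{polylog}(N)/T$ (Theorem~\ref{thm:pos}). The initial particles need not have a density.
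\end{itemize}

\subsection{Related works}

The population limit of \eqref{eq:plain} is analyzed in \citep{liu2017,korba2020,salim2022}. The recent preprint \citep{improved2026} also treats an adaptively chosen step-size sequence in that limit. Finite-particle rates begin with Shi and Mackey \citep{shi2023}, and Das and Nagaraj \citep{das2023} obtained polynomial rates for variants with virtual particles and random batches. Banerjee, Balasubramanian and Ghosal \citep{banerjee2024} reached Stein Fisher information of order $1/N$ through the entropy of the joint law of the particles; see \citep{he2026} for regularized \algname{SVGD}. Theorem~\ref{thm:pos} matches this order up to logarithms, while letting each particle choose its own step-size.

Matrix-valued kernels \citep{wang2019} precondition \algname{SVGD} in a way that preserves the positive definite form. Coin sampling \citep{sharrock2023} removes the learning rate by a different update. The closest work to ours is \citep{sun2022}, whose analysis concerns the population limit with speeds prescribed by the density ratio. It does not consider adaptive optimizers.

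We also borrow several tools: diagonal stabilization of matrices \citep{fisher1958,ballantine1970}, the flat limit of kernel interpolation \citep{driscoll2002}, covering numbers for the Gaussian kernel \citep{kuhn2011}, and the summation by parts used in regret bounds for \algname{AdaGrad} \citep{duchi2011}. The oscillation used for \algname{RMSProp} is an instance of the adaptive edge of stability \citep{cohen2022}.

\section{Preliminaries}

\subsection{Notation}
We write $|x|$ for the Euclidean norm and $B_R$ for the closed ball of radius $R$ about the origin. The Jacobian of a vector field $f$ is $\nabla f=(\partial_bf^a)_{a,b}$. A square matrix is \emph{Hurwitz} if all its eigenvalues have negative real part. Squares, square roots, products and quotients of vectors are taken entry by entry.

\subsection{Background on \algname{SVGD}}
Throughout, $k(x,y)=e^{-|x-y|^2/2}$. Any other fixed bandwidth reduces to this one by scaling. Let $\cH$ be the $d$-fold product of the reproducing kernel Hilbert space of $k$. For $f\in\cH$, the reproducing property gives
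\begin{equation}\label{eq:rkhs}
|f(x)|\le\norm{f}_\cH,\qquad \norm{\nabla f(x)}_{op}\le\norm{f}_\cH,\qquad\norm{\nabla f(x)}_F^2\le d\norm{f}^2_\cH.
\end{equation}

\begin{definition}[\algname{SVGD} field and Stein Fisher information]
For a compactly supported probability measure $\rho$, set
$$\textstyle g_\rho(x):=\int\left[\nabla_yk(x,y)-k(x,y)\nabla V(y)\right]d\rho(y),\qquad I_{Stein}(\rho\mid\pi):=\norm{g_\rho}_\cH^2.$$
\end{definition}

Let $\cA f:=\operatorname{div}f-\inner{\nabla V}{f}$ be the Stein operator. Since $\int\cA f\,d\rho=\inner{f}{g_\rho}_\cH$, we have
\begin{equation}\label{eq:stein}
\textstyle\int\cA g_\rho\,d\rho=I_{Stein}(\rho\mid\pi).
\end{equation}
For a particle system, $\rho_n:=\frac1N\sum_i\delta_{x_{i,n}}$. We abbreviate $g_n:=g_{\rho_n}$, $g_{i,n}:=g_n(x_{i,n})$ and $I_n:=I_{Stein}(\rho_n\mid\pi)$.

\subsection{Adaptive step-sizes}
Fix a learning rate $\eta>0$ and an offset $b\ge0$. The coordinate-wise update is
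\begin{equation}\label{eq:ada}
x_{i,n+1}=x_{i,n}+\frac{\eta\,g_{i,n}}{\sqrt{b^2+v_{i,n}}}.
\end{equation}
In \algname{AdaGrad-SVGD}, $v_{i,n}=\sum_{n'\le n}g_{i,n'}^2$. In \algname{RMSProp-SVGD}, $v_{i,n}=\alpha v_{i,n-1}+(1-\alpha)g_{i,n}^2$, with $\alpha\in(0,1)$ and $v_{i,-1}=g_{i,0}^2$. In the population limit, every point of the support of $\rho_0$ is a particle with its own accumulator, and $\rho_n$ is the image of $\rho_0$ after $n$ steps.

\section{Collapse under coordinate-wise step-sizes}\label{sec:collapse}

This section explains the mechanism and states the counterexamples. The proofs are in Appendices~\ref{app:calc} and~\ref{app:proofs}.

\subsection{Cancelling the speed of a particle}
Transport a density $\rho$ by the map $x\mapsto x+\gamma g(x)$. Along this map, the logarithm of the importance weight $\pi/\rho$ increases by
\begin{equation}\label{eq:u}
u(x):=\log\det\left(I+\gamma\nabla g(x)\right)-V(x+\gamma g(x))+V(x)=\gamma\,\cA g(x)+O(\gamma^2).
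\end{equation}
If all particles share $\gamma$, then by \eqref{eq:stein} the average of $u$ is $\gamma I_{Stein}$ to first order. If they do not, this average has no sign. Following \citep{sun2022}, we divide the contribution of each particle by its own speed. The average of $u/\gamma$ is again $I_{Stein}$ to first order.

For a diagonal step-size $D$, the first-order term in \eqref{eq:u} is $\sum_aD_{aa}(\partial_ag^a-g^a\partial_aV)$, and in general no scalar factor turns it into $\cA g$. To see the consequence, let $\rho=\sum_jm_j\delta_{y_j}$ be a spurious stationary state: $g_\rho(y_j)=0$ for all $j$, but $I_{Stein}(\rho\mid\pi)>0$. With $A_j:=\nabla g_\rho(y_j)$, identity \eqref{eq:stein} reads
$$\textstyle\sum_jm_j\operatorname{tr}A_j=I_{Stein}(\rho\mid\pi)>0.$$
Some $A_j$ has positive trace, so a cluster of particles at $y_j$ is linearly unstable for every scalar step-size. But $A_j$ need not be symmetric, and a diagonal matrix may stabilize it. The next lemma shows that this can happen at all atoms at once.

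\begin{lemma}[A stabilizable tetrahedron]\label{lem:tetra}
There are a smooth strongly convex $V_0:\R^3\to\R$ with bounded Hessian, a probability measure $\rho=\sum_{j=1}^4m_j\delta_{y_j}$ with four atoms, and positive diagonal matrices $D_1,\ldots,D_4$ with the following property. For $V=V_0$ and every $j$, we have $g_\rho(y_j)=0$ and $D_jA_j$ is Hurwitz.
\end{lemma}

\subsection{\algname{AdaGrad-SVGD} and \algname{RMSProp-SVGD}}
It remains to make the algorithm find the matrices $D_j$ by itself, and to keep the centers of the four clusters in place. The $A_j$ do not depend on the Hessians of $V$ at the atoms, and we use this freedom for both purposes.

\begin{theorem}[Main result]\label{thm:main}
There are a smooth strongly convex $V:\R^3\to\R$ with bounded Hessian, a bounded compactly supported density $\rho_0$, and constants $\eta_0,c_0>0$ such that the following holds for all $\eta\in(0,\eta_0]$, $b\in[0,\eta_0]$ and $N\ge1$.

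Start \algname{AdaGrad-SVGD} from $N$ independent samples of $\rho_0$. With probability at least $1-8e^{-c_0N}$, there are four points such that every particle converges to one of them, and
$$I_{Stein}(\rho_n\mid\pi)\ge c_0\qquad\text{for all }n\ge0.$$
The same conclusion holds in the population limit. It also holds if arbitrary vectors $e_{i,n}$ with $\sum_n\max_i|e_{i,n}|\le\eta_0$ are added to the updates.
\end{theorem}

Here $D_{\rm KL}(\rho_0\mid\pi)<\infty$, so \eqref{eq:classical} applies to the same instance with a shared step-size. Neither $V$ nor $\rho_0$ depends on $\eta$, so the collapse is not a discretization error.

\algname{RMSProp} forgets its early gradients. However, it can sustain an oscillation of amplitude $\eta/2$, which keeps the same preconditioners in place.

\begin{theorem}\label{thm:rms}
For every $\alpha\in(0,1)$ there are constants $L_0,L,c_0,\kappa>0$ such that the following holds. For every $\eta\in(0,\kappa]$ there are a smooth $V:\R^3\to\R$ with $L_0I\preceq\nabla^2V\preceq LI$ and a bounded compactly supported density $\rho_0$ with the following property.

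Start \algname{RMSProp-SVGD} with $b\le\kappa\eta$ from $N$ independent samples of $\rho_0$. With probability at least $1-8e^{-2\kappa^2\eta^2N}$, every particle stays within distance $\eta$ of $\{y_1,\ldots,y_4\}$ forever, and $I_{Stein}(\rho_n\mid\pi)\ge c_0$ for all $n$. The same conclusion holds in the population limit.
\end{theorem}

\begin{remark}
In Theorem~\ref{thm:rms} the instance depends on $\eta$, but its convexity and smoothness constants and the error $c_0$ do not. Both proofs use only that the denominator in \eqref{eq:ada} is within $b$ of $\sqrt{v_{i,n}}$, so they also cover the denominator $b+\sqrt{v_{i,n}}$.
\end{remark}

\section{The \algname{AdaNorm-SVGD} algorithm}

Section~\ref{sec:collapse} suggests a repair: keep one accumulator per particle, but add up its coordinates. This is the \algname{AdaGrad-Norm} rule \citep{ward2019}, applied to each particle separately. We also add a small perturbation, whose size $\sigma$ enters the bound only through $\log(1/\sigma)$. The algorithm computes no importance weights; they appear only in the analysis.

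\begin{algorithm}[h]
\caption{\algname{AdaNorm-SVGD}}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} particles $(x_{i,0})_{i=1}^N$ and parameters $\eta,b,\sigma>0$
\For{$n=0,1,\ldots$ and all $i$ in parallel}
\State $\gamma_{i,n}=\eta\big(b^2+\sum_{n'\le n}|g_{i,n'}|^2\big)^{-1/2}$
\State $x_{i,n+1}=x_{i,n}+\gamma_{i,n}g_{i,n}+\sigma(n+1)^{-2}\xi_{i,n}$, with independent $\xi_{i,n}\sim\mathcal N(0,I)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Non-asymptotic analysis for \algname{AdaNorm-SVGD}}

We need two assumptions. They hold for every strongly convex potential with bounded Hessian, and they allow multimodal targets. The first controls the discretization error.

\begin{assumption}[$L$-smoothness]\label{as:1}
$V\in C^2(\R^d)$ and $\norm{\nabla^2V}_{op}\le L$.
\end{assumption}

The second keeps the particles in a ball whose radius is of order $\sqrt{\log N}$.

\begin{assumption}[Dissipativity]\label{as:2}
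There are $\lambda_V,C_V>0$ with $\inner{x}{\nabla V(x)}\ge\lambda_V|x|^2-C_V$ for all $x$.
\end{assumption}

Let $u_{i,n}$ be the quantity $u(x_{i,n})$ in \eqref{eq:u}, computed with $g=g_n$ and $\gamma=\gamma_{i,n}$. The following statement is deterministic and holds for any choice of scalar step-sizes.

\begin{proposition}[Descent Lemma]\label{prop:descent}
Let Assumption~\ref{as:1} hold, and suppose $0<\gamma_{i,n}\le\frac1{2d+L}$ and $\gamma_{i,n}\sqrt{I_n}\le\frac12$ for all $i$ and $n<T$. Then
$$\frac1N\sum_{i=1}^N\frac{u_{i,n}}{\gamma_{i,n}}\ge\frac12I_n.$$
If in addition each $\gamma_{i,n}$ is non-increasing in $n$, then
\begin{equation}\label{eq:descent}
\sum_{n<T}I_n\le\frac2N\sum_{i=1}^N\frac1{\gamma_{i,T-1}}\,\max_{0\le s\le T}\sum_{n=s}^{T-1}u_{i,n}.
\end{equation}
\end{proposition}

In \citep{sun2022} the speed is a function of the importance weight, and the weighted increments integrate exactly to a functional that is bounded when $\beta\in(-1,0)$. In \eqref{eq:descent} we must instead bound the growth of the importance weights from an arbitrary starting time $s$. This is the role of the perturbation.

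\begin{theorem}\label{thm:pos}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There is $C=C(d,V)$ such that the following is true. Let $N\ge2$ and
$$R\ge C\sqrt{\log N},\qquad \eta/b\le1/(CR),\qquad 0<\sigma\le\min\{b,1/N\},\qquad\Theta:=R^2+\log(1/\sigma).$$
For any initial particles in $B_R$, with probability at least $1-Ce^{-N}$, Algorithm~\ref{alg} satisfies
$$\min_{n<T}I_{Stein}(\rho_n\mid\pi)\le\frac1T\sum_{n<T}I_{Stein}(\rho_n\mid\pi)\le\frac CT\left(\frac b\eta\,\Theta^{d+1}+\frac{\Theta^{2d+2}}{\eta^2}\right)\qquad\text{for all }1\le T\le N.$$
\end{theorem}

\begin{remark}
Consider the instance of Theorem~\ref{thm:main} with $N$ large, $R=C\sqrt{\log N}$, $b=\eta_0$, $\eta=b/(CR)$ and $\sigma=1/N$. Algorithm~\ref{alg} reaches $I_{Stein}\le\operatorname{polylog}(N)/N$ within $N$ iterations. Its perturbations $e_{i,n}$ satisfy $\E\sum_n\max_i|e_{i,n}|=O(\sqrt{\log N}/N)$. Hence \algname{AdaGrad-SVGD}, with the same parameters and the same perturbations, collapses with probability tending to one. The two methods differ only in whether the accumulator is summed over coordinates.
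\end{remark}

\section{Conclusion}

Coordinate-wise adaptive step-sizes can turn a spurious stationary state of \algname{SVGD} into an attractor, even for a strongly log-concave target. A scalar step-size per particle can be cancelled in the evolution of the importance weights, and this gives a finite-particle guarantee.

The counterexamples are worst-case constructions with a fixed bandwidth. They do not cover the median heuristic or momentum, and they do not say how often collapse occurs in practice. We also do not know whether the perturbation in Theorem~\ref{thm:pos} can be removed, or whether its bound can be made polynomial in $d$.

\appendix

\section{Calculus}\label{app:calc}

This section proves Lemma~\ref{lem:tetra}. We use the following theorem \citep{fisher1958,ballantine1970}: if all leading principal minors of a real square matrix $B$ are positive, then there is a positive diagonal $D$ such that all eigenvalues of $DB$ are real and positive. Apply it to $-A$, after exchanging the first two coordinates if necessary. It follows that a $3\times3$ matrix $A$ can be made Hurwitz by a positive diagonal factor whenever
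\begin{equation}\label{eq:minors}
\min\{A_{11},A_{22}\}<0,\qquad A_{11}A_{22}-A_{12}A_{21}>0,\qquad\det A<0.
\end{equation}
These conditions are open, and they are preserved when $A$ is multiplied by a positive number.

\paragraph{Step 1: the flat limit.}
Let $y_1,\ldots,y_4\in\R^3$ be affinely independent, with barycentric coordinates $\lambda_1,\ldots,\lambda_4$. Let $m_j>0$ sum to one, and put $\bar y=\sum_jm_jy_j$. Write $\Pi\varphi=\sum_j\varphi(y_j)\lambda_j$ for affine interpolation, and define
\begin{equation}\label{eq:flat}
q_{ab}:=x_ax_b-\Pi(x_ax_b),\qquad f(x):=\frac12\sum_{a,b=1}^3q_{ab}(x)\nabla q_{ab}(\bar y),\qquad F:=\nabla f.
\end{equation}
We claim that the lemma holds if all four matrices $F(y_j)$ satisfy \eqref{eq:minors}.

Let $k_\theta(x,y)=e^{-\theta|x-y|^2/2}$ with $\theta>0$ small. Its Gram matrix on the $y_j$ is invertible. Hence there are unique $s_j\in\R^3$ for which
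$$\textstyle g^\theta(x):=\sum_jm_j\left[k_\theta(x,y_j)s_j+\nabla_yk_\theta(x,y_j)\right]$$
vanishes at the four points. Put
$$\textstyle\tilde m_j=m_je^{-\theta|y_j|^2/2},\qquad c_j=\tilde m_j(s_j-\theta y_j),\qquad\cL\varphi=\sum_j\left[\tilde m_j\nabla\varphi(y_j)+c_j\varphi(y_j)\right],$$
and let $M=1+\max_j|c_j|$. Then, in $C^1$ on bounded sets,
\begin{equation}\label{eq:taylor}
e^{\theta|x|^2/2}g^\theta(x)=\cL e^{\theta\inner{x}{\cdot}}=\cL1+\theta\cL\inner{x}{\cdot}+\tfrac{\theta^2}2\cL\big(\inner{x}{\cdot}^2\big)+O(\theta^3M).
\end{equation}

The left side vanishes at four affinely independent points. So the affine function $\cL1+\theta\cL\inner{x}{\cdot}$ has coefficients $O(\theta^2M)$, and $\cL\varphi=O(\theta M)$ for each fixed affine $\varphi$. Taking $\varphi=\lambda_j$ gives $c_j=-\nabla\lambda_j+O(\theta M)$. Therefore $M$ stays bounded as $\theta\to0$, we have $s_j\to-\nabla\lambda_j/m_j$, and $\cL\varphi\to\nabla(\varphi-\Pi\varphi)(\bar y)$ for every quadratic $\varphi$.

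Now apply $\mathrm{Id}-\Pi$ to \eqref{eq:taylor} in the variable $x$. The left side is unchanged and the affine part disappears. We obtain $\theta^{-2}\nabla g^\theta(y_j)\to F(y_j)$, so $\nabla g^\theta(y_j)$ satisfies \eqref{eq:minors} for small $\theta$.

The quadratic $W=\frac12\sum_j\lambda_j^2/m_j$ is strongly convex, and $\nabla W(y_j)=\nabla\lambda_j/m_j$. Fix smooth cutoffs $0\le\chi_j\le1$ with disjoint compact supports and $\chi_j=1$ near $y_j$. For small $\theta$, the function
$$\textstyle V_0=W-\sum_j\chi_j\inner{s_j+\nabla W(y_j)}{\cdot-y_j}$$
is strongly convex and satisfies $\nabla V_0(y_j)=-s_j$. The dilation $x\mapsto\sqrt\theta\,x$ turns $k_\theta$ into $k$ and multiplies the four Jacobians by $\theta^{-1}$. This proves the claim.

\paragraph{Step 2: a family of tetrahedra.}
Write the coordinates as $(X,Y,Z)$. Fix the numbers
$$l=10,\quad l'=\tfrac1{20},\quad p=4,\quad p'=-1,\quad t=2,\quad t'=\tfrac1{50},\quad P=-100,\quad Q=-32,$$
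and set
$$\mu=\tfrac t4(2-l^2),\qquad\mu'=-\tfrac{t'}4(2-l'^2),\qquad w=\mu'-P,\qquad w'=\mu-Q.$$
For small $\nu>0$, let $y_{1,2}=c\pm le$ and $y_{3,4}=c'\pm l'e'$, where
$$c=(0,\nu w,1),\qquad e=(1,\nu p,\nu t),\qquad c'=(\nu w',0,-1),\qquad e'=(\nu p',1,\nu t').$$
At $\nu=0$ these points are affinely independent, with centroid $0$. Up to $O(\nu^2)$ in the coefficients,
\begin{align*}
q_{11}&=X^2-\tfrac{l^2}2(1+Z-\nu tX-\nu t'Y),\\
q_{22}&=Y^2-\tfrac{l'^2}2(1-Z+\nu tX+\nu t'Y),\\
q_{33}&=Z^2-1-2\nu tX+2\nu t'Y,\\
q_{12}&=XY-\nu\left[wX+w'Y+\tfrac{l^2p}2(1+Z)+\tfrac{l'^2p'}2(1-Z)\right],\\
q_{13}&=X(Z-1)+\nu\left[2p'Y+w'(1-Z)-\tfrac{l^2t}2(1+Z)\right],\\
q_{23}&=Y(Z+1)-\nu\left[2pX+w(1+Z)+\tfrac{l'^2t'}2(1-Z)\right].
\end{align*}
Indeed, each right side has the correct quadratic part and is $O(\nu^2)$ at the four points.

We specify the masses through their barycenter $\bar y=(\bar X,\bar Y,0)$, by requiring the exact equalities
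\begin{equation}\label{eq:balance}
F_{11}(y_1)=F_{11}(y_2),\qquad F_{22}(y_3)=F_{22}(y_4).
\end{equation}
These equations are affine in $(\bar X,\bar Y)$, with coefficients smooth in $\nu$. At $\nu=0$ they read $4l\bar X=0$ and $4l'\bar Y=0$. So for small $\nu$ they have a unique solution, of size $O(\nu)$, and the corresponding masses are close to $1/4$. To first order the equations are
$$2\bar X+\tfrac12\nu l^2t=\nu t,\qquad2\bar Y-\tfrac12\nu l'^2t'=-\nu t'.$$
Thus $\bar y=\nu(\mu,\mu',0)+O(\nu^2)$.

Substituting in \eqref{eq:flat} gives, up to $O(\nu^2)$,
\begin{align*}
f^1&=-q_{13}+\nu\left[\tfrac t2q_{11}-\tfrac{l'^2t}4q_{22}-tq_{33}+Pq_{12}-2pq_{23}\right],\\
f^2&=q_{23}+\nu\left[\tfrac{l^2t'}4q_{11}-\tfrac{t'}2q_{22}+t'q_{33}+Qq_{12}+2p'q_{13}\right].
\end{align*}
Also $f^3=-\frac{l^2}4q_{11}+\frac{l'^2}4q_{22}+O(\nu)$. Hence $F_{11}=1-Z+O(\nu)$, $F_{22}=1+Z+O(\nu)$, and, up to $O(\nu^2)$,
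\begin{align*}
F_{12}&=\nu\left[PX-\tfrac{l'^2t}2Y-2p(Z+1)-2p'\right],&F_{13}&=-X+\nu\left[-Q+\tfrac t2-\tfrac{l'^4t}8-2tZ-2pY\right],\\
F_{21}&=\nu\left[\tfrac{l^2t'}2X+QY+2p'(Z-1)-2p\right],&F_{23}&=Y+\nu\left[P+\tfrac{t'}2-\tfrac{l^4t'}8+2t'Z+2p'X\right].
\end{align*}

\paragraph{Step 3: the signs.}
The field $f$ is quadratic and vanishes at $c\pm le$, so $F(c)e=0$. Likewise $F(c')e'=0$. Since $F$ is affine, \eqref{eq:balance} gives
\begin{align*}
F_{11}(y_{1,2})=F_{11}(c)&=-\nu pF_{12}(c)-\nu tF_{13}(c)\\
&=\nu^2\left[4p^2+2pp'+tQ+t^2\left(\tfrac32+\tfrac{l'^4}8\right)\right]+O(\nu^3),\\
F_{22}(y_{3,4})=F_{22}(c')&=-\nu p'F_{21}(c')-\nu t'F_{23}(c')\\
&=\nu^2\left[4p'^2+2pp'-t'P+t'^2\left(\tfrac32+\tfrac{l^4}8\right)\right]+O(\nu^3).
\end{align*}
With our numbers, the leading terms of the upper left blocks of $F(y_{1,2})$ and $F(y_{3,4})$ are, respectively,
$$\begin{pmatrix}(-2+l'^4/2)\nu^2&(-14\mp1000)\nu\\(-8\pm10)\nu&2\end{pmatrix},\qquad
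\begin{pmatrix}2&(2\mp l'^3)\nu\\(-4\mp1.6)\nu&-1.4994\,\nu^2\end{pmatrix}.$$
Each of these four blocks has a negative diagonal entry and determinant greater than $\nu^2$. At $\nu=0$ the full matrices are
$$\begin{pmatrix}0&0&\mp l\\0&2&0\\\mp l^3/2&0&*\end{pmatrix},\qquad\begin{pmatrix}2&0&0\\0&0&\pm l'\\0&\pm l'^3/2&*\end{pmatrix},$$
with determinants $-l^4$ and $-l'^4$. Thus \eqref{eq:minors} holds at all four points for small $\nu>0$. \qed

\section{Missing Proofs}\label{app:proofs}

\subsection{The potentials}\label{app:pot}

Take $V_0,y_j,m_j,A_j,D_j$ from Lemma~\ref{lem:tetra}, and index $\R^{12}$ by pairs $(j,a)$ of an atom and a coordinate. Put $\bD=\operatorname{diag}(D_1,\ldots,D_4)$ and $\bK=(k(y_j,y_{j'}))_{j,j'}\otimes I_3$.

Choose $\varsigma\in\{\pm1\}^{12}$ maximizing $\varsigma^\top B\varsigma$, where $B=\bD^{-1}\bK^{-1}\bD^{-1}$. Changing one sign cannot increase this value, so $\varsigma_q(B\varsigma)_q\ge B_{qq}>0$ for each index $q$. Hence the numbers $h_q:=\varsigma_q(\bK^{-1}\bD^{-1}\varsigma)_q$ are positive, and $\bH=\operatorname{diag}(h_q)$ satisfies
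\begin{equation}\label{eq:eigen}
\bD\bK\bH\varsigma=\varsigma.
\end{equation}
The eigenvalues of $\bD\bK\bH$ are positive, because it is similar to $(\bH\bD)^{1/2}\bK(\bH\bD)^{1/2}$.

With cutoffs $\chi_j$ around the $y_j$ as before, define
$$V_{\Lambda,\tau}(x):=V_0(x)+\Lambda\sum_{j,a}\chi_j(x)\frac{h_{j,a}}{m_j}\,\tau\sqrt{\tau^2+(x-y_j)_a^2}.$$
On bounded sets, the function $s\mapsto\tau\sqrt{\tau^2+s^2}$ and its first derivative are $O(\tau)$. Its second derivative lies in $(0,1]$. So for each $\Lambda$ there are $L_0,L>0$ with $L_0I\preceq\nabla^2V_{\Lambda,\tau}\preceq LI$ for all small $\tau$. The gradients at the $y_j$ have not changed, so neither have $g_\rho$ and the $A_j$.

Let $-\bM_\Lambda$ be the Jacobian at $(y_j)_j$ of the four-cluster map
\begin{equation}\label{eq:cluster}
(z_j)_j\longmapsto\big(g_{\sum_{j'}m_{j'}\delta_{z_{j'}}}(z_j)\big)_j
\end{equation}
for the potential $V_{\Lambda,\tau}$. Then $\bM_\Lambda=\bM_0+\Lambda\bK\bH$. By \eqref{eq:eigen}, for large $\Lambda$ there is a positive diagonal matrix $\bD_\Lambda$, with blocks $D_{\Lambda,j}$, such that
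\begin{equation}\label{eq:DL}
\bD_\Lambda\bM_\Lambda\varsigma=\varsigma,\qquad\text{and}\qquad\Lambda\bD_\Lambda\to\bD\quad\text{as }\Lambda\to\infty.
\end{equation}

Each particle $i$ will carry a fixed label $j=j(i)$. Let $\hat m_j$ be the fraction of particles with label $j$. For $\delta\in(\R^3)^N$, let $\bar\delta\in\R^{12}$ collect its averages over the four labels. We regard $\varsigma$ as an element of $(\R^3)^N$ through the labels. For a $12\times12$ matrix $\bM$, put
$$(\mathcal S_{\bM}\delta)_i:=A_j(\delta_i-\bar\delta_j)-(\bM\bar\delta)_j.$$
This operator acts by $-\bM$ on the averages and by $A_j$ on each deviation $\delta_i-\bar\delta_j$.

All constants below are independent of $N$. In the population limit, $\hat m=m$, averages become integrals and maxima become suprema. Nothing else changes.

Finally, since $\nabla V$ is $L$-Lipschitz, the following holds. If $\max_i|x_{i,n}-y_{j(i)}|$ and $|\hat m-m|$ are below a threshold depending only on $L$ and the data of Lemma~\ref{lem:tetra}, then $\norm{\nabla g_n(y_1)-A_1}_{op}\le\frac12\norm{A_1}_{op}$. In that case \eqref{eq:rkhs} gives
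\begin{equation}\label{eq:lower}
I_n\ge\tfrac14\norm{A_1}_{op}^2>0.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: linearization.}
By \eqref{eq:DL}, we can fix $\Lambda$ so large that $-\bD_\Lambda\bM_\Lambda$ and all four $D_{\Lambda,j}A_j$ are Hurwitz. Fix a small $\tau$ and let $V=V_{\Lambda,\tau}$. Define $(\cT\delta)_i=D_{\Lambda,j}(\mathcal S_{\bM_\Lambda}\delta)_i$, so that $\cT\varsigma=-\varsigma$.

Choose quadratic Lyapunov norms $|\cdot|_0,\ldots,|\cdot|_4$ for these five Hurwitz matrices, and let
$$\textstyle\norm{\delta}:=\max\big\{|\bar\delta|_0,\ \max_i|\delta_i-\bar\delta_{j(i)}|_{j(i)}\big\}.$$
There are $C_*\ge1$ and $c\in(0,\frac12]$ such that this norm is within a factor $C_*$ of $\max_i|\delta_i|$, and
\begin{equation}\label{eq:contract}
\norm{\delta+\gamma\cT\delta}\le(1-2c\gamma)\norm{\delta}\qquad\text{for }0\le\gamma\le c.
\end{equation}

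Let $r>0$ be small; the constants $C$ below do not depend on it. Let $\rho_0$ be the mixture, with weights $m_j$, of the uniform densities on the balls of radius $r^2$ about $y_j+r\varsigma_j$. Label each particle by the ball in which it starts, and set $\eta_0=r^2$. By Hoeffding's inequality, $\max_j|\hat m_j-m_j|\le r^2$ with probability at least $1-8e^{-2r^4N}$. The rest of the proof is deterministic.

Since $\bM_\Lambda$ is invertible, the implicit function theorem gives a zero $\hat y=y+O(r^2)$ of the map \eqref{eq:cluster} with masses $\hat m$. Put $\delta_{i,n}=x_{i,n}-\hat y_j$ and $G_{i,n}=D_{\Lambda,j}g_{i,n}$. Taylor's formula gives
\begin{equation}\label{eq:lin}
\norm{G_n-\cT\delta_n}\le C(r^2+\norm{\delta_n})\norm{\delta_n}\qquad\text{when }\norm{\delta_n}\le1.
\end{equation}
The update reads $\delta_{n+1}=\delta_n+\eta G_n/Q_n+e_n$, where each entry of $Q_n$ is within $Cb$ of the corresponding entry of $(\sum_{n'\le n}G_{n'}^2)^{1/2}$.

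\paragraph{Step 2: a reference orbit and an envelope.}
Let $\epsilon_n=\max_i|e_{i,n}|$. Starting from $\phi_0=\psi_0=r$, define
\begin{gather*}
\beta_n=\Big(\sum_{n'\le n}\phi_{n'}^2\Big)^{1/2},\qquad\gamma_n=\frac\eta{\beta_n},\\
\phi_{n+1}=(1-\gamma_n)\phi_n,\qquad\psi_{n+1}=(1-c\gamma_n)\psi_n+\frac{\epsilon_n}r.
\end{gather*}
The sequence $\gamma_n$ is non-increasing, $\gamma_n\le r$, and $\sum_n\gamma_n=\infty$. Moreover $\phi_n\le\psi_n\le2r$ and $c\sum_n\gamma_n\psi_n\le2r$. The increments of $\psi_n$ are therefore summable, and its limit must be $0$.

We need two more estimates:
\begin{equation}\label{eq:two}
\sum_n\frac{\gamma_n\phi_n}{\psi_{n+1}}\le2,\qquad\sum_{n'\le n}\psi_{n'}^2\le\frac{32}c\beta_n^2.
\end{equation}
The first follows by summing the inequality
$$\frac{\phi_n}{\psi_n}-\frac{\phi_{n+1}}{\psi_{n+1}}\ge(1-c)\frac{\gamma_n\phi_n}{\psi_{n+1}}.$$
The second is immediate if $\phi_n\ge r/2$. Otherwise, let $n_0\le n$ be the first index with $\phi_{n_0}<r/2$. As $\phi$ decreases, $\beta_{n'}\ge\sqrt{n'+1}\,\phi_{n'}$, and so
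$$r/2\le\sum_{n'<n_0}\eta\phi_{n'}/\beta_{n'}\le2\eta\sqrt{n_0}.$$
Hence $\beta_n\ge\sqrt{n_0}\,r/2\ge r^2/(8\eta)$, and
$$\sum_{n'\le n}\psi_{n'}^2\le\frac{2r}{\gamma_n}\sum_{n'\le n}\gamma_{n'}\psi_{n'}\le\frac{4r^2\beta_n}{c\eta}\le\frac{32}c\beta_n^2.$$

\paragraph{Step 3: the particles follow the reference orbit.}
Let
$$E_n=\norm{\delta_n-\phi_n\varsigma},\qquad\theta_n=\max\Big\{C_*r,\ \max_{n'\le n}E_{n'}/\psi_{n'}\Big\}.$$
Then $\theta_0\le Cr$. Suppose that $\theta_n\le\theta_*$, where $\theta_*\le1$ is a small constant independent of $r$.

For $n'\le n$ we have $\norm{\delta_{n'}}\le C\psi_{n'}\le Cr$. So \eqref{eq:lin} gives $\norm{G_{n'}+\phi_{n'}\varsigma}\le C\theta_n\psi_{n'}$. Use the triangle inequality in $\ell^2$, the second estimate in \eqref{eq:two}, and $b\le r\beta_n$. It follows that every entry of $Q_n$ is within $C\theta_n\beta_n$ of $\beta_n$. For small $\theta_*$, this and \eqref{eq:lin} yield
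$$\norm{\delta_{n+1}-\delta_n-\gamma_n\cT\delta_n}\le C\gamma_n\theta_n\norm{\delta_n}+C_*\epsilon_n.$$
Since $\phi_{n+1}\varsigma=(\mathrm{Id}+\gamma_n\cT)\phi_n\varsigma$, inequality \eqref{eq:contract} gives
$$E_{n+1}\le(1-2c\gamma_n)E_n+C\gamma_n\theta_n(\phi_n+E_n)+C_*\epsilon_n\le\theta_n\psi_{n+1}+C\gamma_n\theta_n\phi_n,$$
provided $C\theta_*\le c$. Thus $\theta_{n+1}\le\theta_n(1+C\gamma_n\phi_n/\psi_{n+1})$.

By the first estimate in \eqref{eq:two}, $\theta_{n+1}\le e^{2C}\theta_0$. This is at most $\theta_*$ when $r$ is small, which closes the induction. Therefore $\norm{\delta_n}\le C\psi_n$ for all $n$. Every particle converges to its point $\hat y_j$, and \eqref{eq:lower} applies at all times. Take $c_0=\min\{2r^4,\norm{A_1}_{op}^2/4\}$. \qed

\subsection{Proof of Theorem~\ref{thm:rms}}

Choose $S>0$ such that, with $\vartheta=1/(1+S^2)$, the eigenvalues of $\vartheta\bD\bK\bH$ lie in $(0,1)$. For a large $\Lambda$, fixed below, take
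$$V=V_{\Lambda\sqrt{1+S^2},\ \eta/(2S)}.$$
Let $\rho_0$ be the mixture, with weights $m_j$, of the uniform densities on the balls of radius $\kappa\eta$ about $y_j+\frac\eta2\varsigma_j$. With the stated probability, $\max_j|\hat m_j-m_j|\le\kappa\eta$. The error terms below are in the maximum norm, with constants independent of $\kappa$, $\eta$ and $N$.

\paragraph{Step 1: expansion about an orbit of period two.}
Write $x_i=y_j+\frac\eta2z_i$ with $z$ bounded, and let
$$\omega(s)=s\sqrt{\frac{1+S^2}{1+S^2s^2}},\qquad\text{so that}\qquad\omega(\pm1)=\pm1,\quad\omega'(\pm1)=\vartheta.$$
Then $\partial_a(V-V_0)(x_i)=\frac\eta2\Lambda\frac{h_{j,a}}{m_j}\omega(z_{i,a})$. Expanding the kernel and $V_0$ about the atoms gives
$$\tfrac2\eta\,g(x_i)=(\mathcal S_{\bM_0}z)_i-\Lambda\big(\bK\bH\,\overline{\omega(z)}\big)_j+O(\kappa).$$

Now put $z_n=(-1)^n\varsigma+\delta_n$ and $G_{i,n}=\frac2\eta D_{\Lambda,j}g_{i,n}$. Define $(\cT\delta)_i=D_{\Lambda,j}(\mathcal S_{\bM_{\vartheta\Lambda}}\delta)_i$. By \eqref{eq:DL},
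$$G_n=-(-1)^n\varsigma+\cT\delta_n+O(\norm{\delta_n}_\infty^2+\kappa).$$
Define $w_n$ by $(\frac2\eta D_{\Lambda,j})^2v_{i,n}=1-2(-1)^n\varsigma_jw_{i,n}$, and let $U_n=(\delta_n,w_{n-1})$. Then $U_0=O(\kappa)$. While $U_n$ is small, the updates of the accumulators and of the positions are
\begin{equation}\label{eq:rmslin}
\begin{aligned}
w_n&=(1-\alpha)\cT\delta_n-\alpha w_{n-1},\\
\delta_{n+1}&=\delta_n+2(\cT\delta_n-w_n)=\delta_n+2\alpha(\cT\delta_n+w_{n-1}),
\end{aligned}
\end{equation}
up to errors $O(\norm{U_n}_\infty^2+\kappa)$.

\paragraph{Step 2: stability.}
An eigenvalue $-\lambda$ of $\cT$ contributes to the linear system \eqref{eq:rmslin} the two roots of
$$P_\lambda(\zeta)=(\zeta-1)(\zeta+\alpha)+2\alpha\lambda(\zeta+1).$$
For $\lambda\in(0,1)$ we have $|P_\lambda(0)|<1$, $P_\lambda(1)=4\alpha\lambda>0$ and $P_\lambda(-1)=2(1-\alpha)>0$. So both roots lie in the open unit disc. On the averages, $\cT$ tends to $-\vartheta\bD\bK\bH$ as $\Lambda\to\infty$. By continuity, these modes are stable for large $\Lambda$.

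On the deviations, $\cT$ acts by $\Lambda^{-1}(D_jA_j+o(1))$. Here $\lambda\to0$, with $\operatorname{Re}\lambda/|\lambda|$ bounded below by a positive constant. The roots are $-\alpha+O(\lambda)$ and $1-\frac{4\alpha}{1+\alpha}\lambda+O(\lambda^2)$, so they too lie in the open unit disc for large $\Lambda$. Fix such a $\Lambda$.

The linear map in \eqref{eq:rmslin} thus acts on averages and deviations through five fixed matrices of spectral radius less than one. As in the previous proof, it is a strict contraction in a norm equivalent to the maximum norm, uniformly in $N$. Hence, for some $c>0$,
$$\norm{U_{n+1}}\le(1-c)\norm{U_n}+C(\norm{U_n}^2+\kappa).$$
For small $\kappa$, induction gives $U_n=O(\kappa)$ for all $n$. So $|x_{i,n}-y_j|\le\frac\eta2(\sqrt3+O(\kappa))\le\eta$, and \eqref{eq:lower} applies. \qed

\subsection{Proof of Proposition~\ref{prop:descent}}

If $\norm{B}_{op}\le\frac12$, the power series of the logarithm gives $|\log\det(I+B)-\operatorname{tr}B|\le\norm{B}_F^2$. Together with Assumption~\ref{as:1} and \eqref{eq:rkhs}, this yields
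$$u_{i,n}/\gamma_{i,n}\ge\cA g_n(x_{i,n})-\gamma_{i,n}(d+L/2)I_n\ge\cA g_n(x_{i,n})-I_n/2.$$
Average over $i$ and use \eqref{eq:stein} to obtain the first claim.

For the second, fix $i$ and put $w_n=1/\gamma_{i,n}$ and $w_{-1}=0$. The increments of $w$ are non-negative, so
$$\sum_{n<T}w_nu_{i,n}=\sum_{s<T}(w_s-w_{s-1})\sum_{n=s}^{T-1}u_{i,n}\le w_{T-1}\max_{0\le s\le T}\sum_{n=s}^{T-1}u_{i,n}.$$
Averaging over $i$ proves \eqref{eq:descent}. \qed

\subsection{Proof of Theorem~\ref{thm:pos}}

Constants depend only on $d$ and $V$. Write $\sigma_n=\sigma(n+1)^{-2}$, so that $\sigma_n\ge\sigma^3$ for $n<N$.

\paragraph{Step 1: reduction to Jacobians.}
Let $\mathcal G$ be the event that $|\xi_{i,n}|\le N$ for all $i$ and all $n<N$. Its probability is at least $1-Ce^{-N}$. On $\mathcal G$ we have $\sum_{n<N}\sigma_n|\xi_{i,n}|\le2$. By Lemma~\ref{lem:conf} below, all particles then stay in $B_{R+3}\subset B_{2R}$ up to time $N$. Consequently, for a constant $C_1$,
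$$\textstyle\norm{g_n}_\cH\le\max_i(|\nabla V(x_{i,n})|^2+d)^{1/2}\le C_1R.$$
Take the constant of the theorem so large that $\eta/b\le\min\{1/(4C_1R),1/(2d+L)\}$. Then Proposition~\ref{prop:descent} applies on $\mathcal G$.

Define
$$J_{i,s}=\prod_{n=s}^{N-1}\det\left(I+\gamma_{i,n}\nabla g_n(x_{i,n})\right),\qquad J_{i,N}=1.$$
The potential terms in $\sum_{n=s}^{N-1}u_{i,n}$ telescope, up to an error $O(R)$ caused by the perturbations. The oscillation of $V$ on $B_{2R}$ is $O(R^2)$, and the determinant at $n=0$ is at most $2^d$. Hence
\begin{equation}\label{eq:ell}
\ell:=\frac1N\sum_i\max_{0\le s\le N}\sum_{n=s}^{N-1}u_{i,n}\le CR^2+\frac1N\sum_i\log\max_{1\le s\le N}J_{i,s}.
\end{equation}

Let $\Sigma=\sum_{n<N}I_n$. By \eqref{eq:rkhs}, $1/\gamma_{i,N-1}\le(b+\sqrt\Sigma)/\eta$. So \eqref{eq:descent} gives $\Sigma\le2\ell(b+\sqrt\Sigma)/\eta$, and therefore
$$\Sigma\le4b\ell/\eta+4\ell^2/\eta^2.$$
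It remains to show that $\ell\le C\Theta^{d+1}$ on $\mathcal G$, outside an event of probability $Ce^{-N}$.

\paragraph{Step 2: particles driven by prescribed fields.}
Put $\epsilon=\sigma^9/(C_2R^2)$, with $C_2$ large. Let $\mathcal F$ be the net of Lemma~\ref{lem:net} below, so that $\log|\mathcal F|\le C\Theta^{d+1}$. Let $\zeta_{i,n}$ be uniform on $[0,\epsilon]$, independent of each other and of the $\xi_{i,n}$.

For $\mathbf f=(f_0,\ldots,f_{N-1})\in\mathcal F^N$, let $\mathbb Q_{\mathbf f}$ be the law of $(x,\zeta)$ in the following auxiliary system. Each particle starts from its given position with $\tilde v_0=0$ and follows
\begin{equation}\label{eq:aux}
\begin{gathered}
\tilde\gamma_n=\eta\big(b^2+\tilde v_n+|f_n(x_n)|^2\big)^{-1/2},\\
x_{n+1}=x_n+\tilde\gamma_nf_n(x_n)+\sigma_n\xi_n,\qquad\tilde v_{n+1}=\tilde v_n+|f_n(x_n)|^2+\zeta_n.
\end{gathered}
\end{equation}
The particles are independent under $\mathbb Q_{\mathbf f}$. Define $\tilde J_{i,s}$ like $J_{i,s}$, with $\tilde\gamma_{i,n}\nabla f_n$ in place of $\gamma_{i,n}\nabla g_n$.

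For fixed noise, one step of \eqref{eq:aux} on $\R^d\times[0,\infty)$ is the composition of three maps:
\begin{itemize}
\item the shear $(x,\tilde v)\mapsto(x,\tilde v+|f_n(x)|^2)$;
\item the map $(x,\tilde v)\mapsto(x+\eta(b^2+\tilde v)^{-1/2}f_n(x),\tilde v)$;
\item a translation.
\end{itemize}
Since $\frac\eta b\norm{\nabla f_n}_{op}\le\frac14$, the step is injective. Its Jacobian determinant is $\det(I+\tilde\gamma_n\nabla f_n(x_n))$. So the map from the state at time $s$ to the state at time $N$ is injective, with Jacobian determinant $\tilde J_{i,s}$.

For $s\ge1$, the state $(x_s,\tilde v_s)$ is independent of the later noise and has a density bounded by $\sigma^{-3d}\epsilon^{-1}$. Also $0\le\tilde v_N\le N(C_1^2R^2+1)$. Conditioning on the later noise and changing variables, we get
$$\E_{\mathbb Q_{\mathbf f}}\big[\tilde J_{i,s}\mathbf 1\{x_{i,N}\in B_{2R}\}\big]\le\sigma^{-3d}\epsilon^{-1}\operatorname{vol}(B_{2R})\,N(C_1^2R^2+1)\le e^{C\Theta}.$$
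Let $W_{\mathbf f}=\prod_i\big(\mathbf 1\{x_{i,N}\in B_{2R}\}\max_{1\le s\le N}\tilde J_{i,s}\big)$. Bounding each maximum by a sum and using independence gives
\begin{equation}\label{eq:moment}
\E_{\mathbb Q_{\mathbf f}}W_{\mathbf f}\le e^{C_3N\Theta}.
\end{equation}

\paragraph{Step 3: change of measure.}
Let $\mathbb P$ be the law of $(x,\zeta)$ when $x$ follows Algorithm~\ref{alg} and $\zeta$ is independent of it. For each $\mathbf f$, the quantities $\tilde v$, $\tilde\gamma$ and $W_{\mathbf f}$ are functions of $(x,\zeta)$, so they are also defined under $\mathbb P$.

Let $\mathcal G_{\mathbf f}$ be the part of $\mathcal G$ on which $\norm{g_n-f_n}_{C^1(B_{2R})}\le\epsilon$ for all $n<N$. These events cover $\mathcal G$. On $\mathcal G_{\mathbf f}$, the true and auxiliary accumulators differ by at most $CNR\epsilon$. Since $\eta/b\le1$ and $N,1/b\le1/\sigma$, we get $|\gamma_{i,n}-\tilde\gamma_{i,n}|\le CR\epsilon\sigma^{-3}$. For large $C_2$ it follows that, at $x_{i,n}$,
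$$|\gamma_{i,n}g_n-\tilde\gamma_{i,n}f_n|+\norm{\gamma_{i,n}\nabla g_n-\tilde\gamma_{i,n}\nabla f_n}_F\le\sigma^6.$$
Thus $|\log J_{i,s}-\log\tilde J_{i,s}|\le C$ on $\mathcal G_{\mathbf f}$. Comparing the $N^2$ Gaussian transition densities on the same event gives
$$\log\frac{d\mathbb P}{d\mathbb Q_{\mathbf f}}\le\sum_{i,n}\left(\frac{|\xi_{i,n}|\sigma^6}{\sigma_n}+\frac{\sigma^{12}}{2\sigma_n^2}\right)\le2.$$

Put $\varrho=\log|\mathcal F|+C_3\Theta+1$. By \eqref{eq:moment} and Markov's inequality,
$$\sum_{\mathbf f\in\mathcal F^N}\mathbb P\big(\mathcal G_{\mathbf f}\cap\{W_{\mathbf f}\ge e^{N\varrho}\}\big)\le|\mathcal F|^Ne^{2+C_3N\Theta-N\varrho}=e^{2-N}.$$
On the rest of $\mathcal G$, \eqref{eq:ell} gives $\ell\le CR^2+\varrho+C\le C\Theta^{d+1}$. \qed

\section{Miscellaneous}

\begin{lemma}[Confinement]\label{lem:conf}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There is $C=C(d,V)$ with the following property. Let $N\ge2$, $R\ge C\sqrt{\log N}$ and $0<\gamma\le1/(CR)$. If $g$ is the \algname{SVGD} field of any $N$ particles and $x$ is one of them, then
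$$|x+\gamma g(x)|\le\max\{|x|,R+1\}.$$
\end{lemma}

\begin{proof}
Put $r_j=|x-x_j|$ and $z_j=x-x_j-\nabla V(x_j)$. Then
$$\textstyle g(x)=\frac1N\sum_je^{-r_j^2/2}z_j,\qquad|z_j+\nabla V(x)|\le(1+L)r_j.$$
In particular $|g(x)|\le|\nabla V(x)|+1+L$, which settles the case $|x|\le R$.

Let $|x|>R$. By Assumption~\ref{as:2} and Young's inequality, there is $C'=C'(d,V)$ such that, for $C$ large,
$$2\inner{x}{z_j}+\gamma|z_j|^2\le C'r_j^2-\lambda_V|x|^2.$$
Jensen's inequality gives $|g(x)|^2\le\frac1N\sum_je^{-r_j^2/2}|z_j|^2$. One of the $r_j$ is zero, and we maximize the other terms over $r_j$ to obtain
\begin{align*}
|x+\gamma g(x)|^2-|x|^2&\le\frac\gamma N\sum_je^{-r_j^2/2}\left(C'r_j^2-\lambda_V|x|^2\right)\\
&\le\frac\gamma N\left(NC'e^{-\lambda_V|x|^2/(2C')}-\lambda_V|x|^2\right).
\end{align*}
This is non-positive when $|x|\ge C\sqrt{\log N}$ and $C$ is large.
\end{proof}

The last lemma is a standard covering estimate (compare \citep{kuhn2011}). We include the proof because we need its dependence on $R$ and its $C^1$ form. Write $\norm{f}_{C^1(B_{2R})}=\sup_{B_{2R}}(|f|+\norm{\nabla f}_F)$.

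\begin{lemma}\label{lem:net}
Let $R\ge1$ and $0<\epsilon<1$. The ball $\{f:\norm{f}_\cH\le C_1R\}$ contains an $\epsilon$-net $\mathcal F$ for the norm of $C^1(B_{2R})$ with
$$\log|\mathcal F|\le C\left(R^2+\log(1/\epsilon)\right)^{d+1},\qquad C=C(d,C_1).$$
\end{lemma}

\begin{proof}
The functions $\varphi_\iota(x)=e^{-|x|^2/2}x^\iota/\sqrt{\iota!}$, indexed by multi-indices $\iota$, form an orthonormal basis of the scalar space. They satisfy
$$\sum_{|\iota|=j}\varphi_\iota(x)^2=e^{-|x|^2}\frac{|x|^{2j}}{j!}\le e^{2|x|^2-j},\qquad\partial_a\varphi_\iota=\sqrt{\iota_a}\,\varphi_{\iota-1_a}-x_a\varphi_\iota.$$
By Cauchy--Schwarz, discarding the terms with $|\iota|>p$ changes an element of the ball by at most $Ce^{CR^2-p/4}$ in $C^1(B_{2R})$. This is at most $\epsilon/2$ for some $p\le C(R^2+\log(1/\epsilon))$.

The truncated functions form a Euclidean ball of dimension at most $d(p+1)^d$. By \eqref{eq:rkhs} and the usual volume bound, this ball contains an $\epsilon/2$-net for $C^1(B_{2R})$ with at most $(CR/\epsilon)^{d(p+1)^d}$ elements.
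\end{proof}

\end{document}
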